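\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Cointegration in rounded high frequency data:\\
optimal rates and Diophantine approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clinet and Potiron (2021) give the rate $n$ for the cointegration coefficient
$\alpha$ of two prices with negligible jumps, observed $n$ times on $[0,T]$
without microstructure noise. We determine what remains of that rate when the
prices have no jumps and are rounded to a fixed tick. If $n\ge T^{2+\eta}$ for
some $\eta>0$, then for Lebesgue-typical parameters no estimator converges faster
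than $T^{3/2}$ in a constant volatility model, or faster than $T^{5/4}$ in an
explicit stochastic volatility model of known law. If $n\ge T^{3+\eta}$,
regressions based on level crossings attain both bounds, the first for known
constant volatility and the second for any nondegenerate volatility with bounded
moments. For a given $\alpha>0$ and almost every intercept, the best exponents
that can be sustained over all large horizons in the two models, in a local
minimax sense, are $1+\frac1{2(\mu-1)}$ and $1+\frac1{4(\mu-1)}$. Here $\mu$ is
the irrationality exponent of $\alpha$, taken infinite for rational $\alpha$.
\end{abstract}
\textbf{Keywords}: cointegration; Diophantine approximation; high frequency data;
lower bound; round-off error; stochastic volatility

\section{Introduction}
When two integrated series are tied by a long run relation, the coefficient of
that relation can be estimated unusually well: least squares converges at the
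rate of the sample size, and not of its square root (Engle and Granger, 1987;
Stock, 1987). Clinet and Potiron (2021), hereafter CP, carry this theory over to
It\^o-semimartingales sampled with gap $\Delta\to0$ up to a horizon
$T=n\Delta\to\infty$. Their equilibrium error is of order $\sqrt\Delta$. For
asymptotically negligible jumps they state a central limit theorem at rate $n$,
unaffected by time-varying volatility.

\smallskip
CP name the absence of microstructure noise as a limitation of their framework.
We ask how far their rate extends under the simplest such noise, namely that
prices are quoted on a grid. The question has a particular form in their model.
Since the equilibrium error is eventually much smaller than a tick, the data
consist essentially of one martingale seen through two grids, and $\alpha$ is the
ratio of the two meshes. The estimator of CP cannot be used here, because its
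truncation step eventually deletes every nonzero return. We show that no other
estimator recovers the rate either, and we find the rates that replace it.

\smallskip
Two strands of the literature are related. The first concerns volatility
estimation from a rounded diffusion. Delattre and Jacod (1997) and Rosenbaum
(2009) treat a shrinking tick. For a fixed tick, Jacod (1996) and Li and Mykland
(2007) show that realized variances measure local times at the grid lines.
Robert and Rosenbaum (2011) estimate the width of an uncertainty zone from a ratio
of crossing counts, and our estimator of a single distance rests on the same idea.
Cointegration at the transaction level is modeled by Hurvich and Wang (2010),
without a price grid. We know of no earlier lower bound or optimal rate for
cointegration with rounded prices.

\smallskip
The second strand concerns recovering a straight line from its digitization,
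where Farey fractions are known to govern the precision (Dorst and Smeulders,
1984; see also Propp, 2011). That problem is deterministic, and only the order in
which the lines of the two grids alternate is observed. A martingale crosses each
line many times, and this also reveals the distances between them.

\smallskip
Our contribution has three parts. First, we bound the error of two crossing
estimators by explicit functions of these distances (Theorem~\ref{upper}).
Second, we prove matching lower bounds in a constant volatility model and in a
stochastic volatility model, both of which satisfy the assumptions of CP
(Theorem~\ref{lower}). Third, we evaluate the bounds (Theorems~\ref{typical}
and~\ref{arith}). When $T^{2+\eta}\Delta\to0$, the optimal rates for almost every
intercept are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
coefficient $\alpha$ & known constant volatility & stochastic volatility\\
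\hline
typical, or badly approximable & $T^{3/2}$ & $T^{5/4}$\\
irrationality exponent $\mu$ & $T^{1+\frac1{2(\mu-1)}+o(1)}$
 & $T^{1+\frac1{4(\mu-1)}+o(1)}$\\
rational & $T$ & $T$\\
\hline
\end{tabular}
\end{center}
The middle row refers to the least favorable horizons. No entry depends on
$\Delta$, and stochastic volatility typically costs a power of $T$ even though
its law is known.

\smallskip
The first row has a short explanation. The price visits about $\sqrt T$ lines of
each grid, so the closest pairs of lines are about $T^{-1/2}$ apart. Comparing the
crossings of such a narrow gap with the $\sqrt T$ crossings of a full tick gives
its width with relative error $T^{-1/4}$. Two narrow gaps at distance $\sqrt T$
then give the slope with error $T^{-1/2}T^{-1/4}T^{-1/2}=T^{-5/4}$. If volatility
is known, the durations of the roughly $T$ crossings of a narrow gap can be used,
and the relative error falls to $T^{-1/2}$.

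\smallskip
Our analysis has limitations. The lower bounds hold when $T^{1+\eta}\Delta\to0$,
which Assumption [C] of CP implies, whereas our estimators are shown to attain
them only when $T^{2+\eta}\Delta\to0$. The upper bounds exclude price jumps. We
identify rates and not efficiency constants.

\smallskip
Section 2 sets out the framework, Section 3 the estimators, and Section 4 the
lower bounds and optimal rates. Section 5 concludes. All proofs are in the
Appendix.

\section{The framework: cointegration seen through a price grid}
Let $X$ and $Z$ be continuous It\^o-martingales starting from $0$, with spot
covariance matrix $\Sigma_t$. Write $t_i=i\Delta$, $X_i=X_{t_i}$ and
$Z_i=Z_{t_i}$. The cointegration model of CP, without jumps, is
\begin{equation}
Y_i=c+\alpha X_i+\epsilon_i,\qquad
\epsilon_i=\rho\epsilon_{i-1}+Z_i-Z_{i-1},\qquad\epsilon_0=0,
\end{equation}
with $\rho\in[0,1)$ fixed. The parameter is
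$\theta=(\alpha,c)\in(0,\infty)\times\R$. Each price is measured in units of its
own tick, and we observe only
\[
(\lfloor X_i\rfloor,\lfloor Y_i\rfloor),\qquad i=0,\dots,n.
\]
Put $a=-c/\alpha$, $b=1/\alpha$ and $e_i=\epsilon_i/\alpha$. For $k\in\mathbb Z$,
\begin{equation}
Y_i\ge k\iff X_i+e_i\ge g_k,\qquad\text{where } g_k=a+bk.
\end{equation}
Thus the grid lines of $X$ are the integers and those of $Y$ are the $g_k$. Let
$j_k=\lfloor g_k\rfloor$. The point $g_k$ splits the \emph{cell} $[j_k,j_k+1]$
into a lower and an upper \emph{gap}, of lengths $D_k^-=g_k-j_k$ and
$D_k^+=1-D_k^-$. The shorter length is $d_k=\|g_k\|$, where $\|x\|$ is the distance
from $x$ to $\mathbb Z$. Our bounds are expressed through
\begin{equation}
I_q(N,\theta)=N\min_{u\in\R}\sum_{|k|\le N}\frac{(k-u)^2}{d_k^{\,q}},
\qquad q\in\{2,3\},
\end{equation}
which is nondecreasing in $N$. The index $q=2$ corresponds to stochastic
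volatility and $q=3$ to known constant volatility.

\section{Estimation of rounded cointegrated systems}
\subsection{Construction of the estimators}
Given two sets of observation indices $E$ and $F$, we count \emph{passages} from
$E$ to $F$ by waiting for an index in $E$, then for a later index in $F$, which
completes a passage, and repeating. Let
$\wh j_k=\min\{\lfloor X_i\rfloor:Y_i\ge k\}$, and fix an integer $N\ge1$. For the
lower gap, define:
\begin{itemize}
\item $i_k^-$, the index completing the $N$th passage from $\{X_i<\wh j_k\}$ to
$\{X_i\ge\wh j_k+1\}$;
\item $U_k^-$, the number of passages from $\{X_i<\wh j_k\}$ to $\{Y_i\ge k\}$
completed by $i_k^-$;
\item $H_k^-=\Delta\,\#\{i\le i_k^-:X_i\ge\wh j_k,\ Y_i<k\}$.
\end{itemize}
For the upper gap, $i_k^+$ completes the $N$th passage from $\{X_i\ge\wh j_k+1\}$
to $\{X_i<\wh j_k\}$, $U_k^+$ counts the passages from $\{X_i\ge\wh j_k+1\}$ to
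$\{Y_i<k\}$ by then, and $H_k^+=\Delta\,\#\{i\le i_k^+:X_i<\wh j_k+1,\ Y_i\ge k\}$.
All these quantities are functions of the rounded data.

We call $N$ \emph{admissible} if $\wh j_k$ and $i_k^\pm$ exist for all $|k|\le N$,
and we let $\wh N$ be the largest admissible power of two. With $N=\wh N$, set
\[
\wh D_k^\pm=\frac N{U_k^\pm}\quad\text{if }q=2,\qquad\qquad
\wh D_k^\pm=\Big(\frac{H_k^\pm}{2U_k^\pm}\Big)^{1/2}\quad\text{if }q=3.
\]
This gives two estimates of $g_k$, namely $\wh g_k^-=\wh j_k+\wh D_k^-$ and
$\wh g_k^+=\wh j_k+1-\wh D_k^+$. Finally,
\begin{equation}\label{wls}
(\wh a,\wh b)=\operatorname*{argmin}_{(x,y)}\sum_{|k|\le N}\sum_\pm
(U_k^\pm)^q(\wh g_k^\pm-x-yk)^2,\qquad\wh\alpha_q=1/\wh b.
\end{equation}
Any quantity left undefined is set to $1$. No tuning parameter is needed.

\subsection{Assumptions and high frequency framework}
We use two conditions on the sampling scheme, the weaker one for the lower bounds.

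\medskip\noindent\textbf{Assumption [A]:} $T\to\infty$ and
$T^{1+\eta}\Delta\to0$ for some $\eta>0$.

\medskip\noindent\textbf{Assumption [A$'$]:} $T\to\infty$ and
$T^{2+\eta}\Delta\to0$ for some $\eta>0$.

\medskip\noindent The next condition allows leverage, endogeneity, volatility
jumps and non ergodic volatility. The processes may depend on $n$.

\medskip\noindent\textbf{Assumption [B]:}
$\sup_{n,t}\E(\operatorname{tr}\Sigma_t)^p<\infty$ for every $p\ge1$, and
$\PP(\langle X\rangle_T\ge\underline\sigma^2T)\to1$ for some $\underline\sigma>0$.

\medskip\noindent The last condition excludes grids that nearly coincide at the
scale of one return. The parameter may also depend on $n$.

\medskip\noindent\textbf{Assumption [C]:} $\theta$ stays in a compact subset of
$(0,\infty)\times\R$, and for all $A,\varepsilon>0$,
\[
\sum_{|k|\le A\sqrt T}d_k^{-3/2}=O(T^{3/4+\varepsilon}).
\]

\begin{remark}
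For every fixed $\alpha>0$, \textnormal{[C]} holds for almost every $c$
(Lemma~\ref{lemarith}).
\end{remark}

\subsection{Asymptotic theory of the estimators}
\begin{theorem}\label{upper}
Assume \textnormal{[A$'$], [B]} and \textnormal{[C]}. If $q=3$, assume also that
$X$ is a standard Brownian motion. Then $\wh N/\sqrt T$ and $\sqrt T/\wh N$ are
$O_\PP(1)$, and
\[
I_q(\wh N,\theta)^{1/2}(\wh\alpha_q-\alpha)=O_\PP(1).
\]
\end{theorem}

\section{Lower bounds and optimal rates}
\subsection{Indistinguishable systems}
Let $W,W^Z,W^V$ be independent standard Brownian motions, and let $V$ be the
stationary positive solution of
\begin{equation}\label{vol}
dV_t=f(V_t)dt+dW_t^V,\qquad f(v)=4/v-v.
\end{equation}
This is the norm of a nine-dimensional Ornstein--Uhlenbeck process, and its density
is proportional to $v^8e^{-v^2}$. We take $\rho=0$ and
\begin{equation}\label{models}
dX_t=\sigma_tdW_t,\qquad dZ_t=\alpha\sigma_tdW_t^Z,\qquad
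\sigma_t=\begin{cases}\exp(V_t)&\text{if }q=2,\\1&\text{if }q=3.\end{cases}
\end{equation}
We write $P_\theta^q$ for the law of the rounded data. In both models $\theta$ is
the only unknown. The volatility is ergodic, bounded below and has all moments, so
the models satisfy [B] as well as the assumptions that CP place on the processes.
Lower bounds for them apply to any class that contains them.

\begin{theorem}\label{lower}
Assume \textnormal{[A]} and \textnormal{[C]}. Let $N/\sqrt T\to\infty$, and let
$h$ and $u$ be real sequences such that
\begin{equation}\label{small}
Nh^2\sum_{|k|\le N}(k-u)^2d_k^{-q}\to0.
\end{equation}
Let $\theta'=(\alpha',c')$ be the parameter whose grid is $g_k'=g_k+h(k-u)$. Then
\begin{equation}\label{tv}
d_{TV}(P_\theta^q,P_{\theta'}^q)\to0.
\end{equation}
In particular, whenever $h^2I_q(N,\theta)\to0$, some $\theta'$ with
$|\alpha'-\alpha|\asymp|h|$ satisfies \eqref{tv}. Under one of the two parameters,
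any estimator then errs by at least $|\alpha'-\alpha|/2$ with probability at least
$1/2-o(1)$.
\end{theorem}

\begin{remark}
By \eqref{small}, $\|g_k'\|/d_k\to1$ uniformly in $|k|\le N$. Hence $\theta'$
satisfies \textnormal{[C]}, and under \textnormal{[A$'$]} Theorem~\ref{upper} gives
the same bound at $\theta'$ as at $\theta$. Since $N/\sqrt T$ may diverge
arbitrarily slowly, the two theorems match in the local minimax sense.
\end{remark}

\subsection{Rates for typical and for given coefficients}
The first consequence concerns almost all parameters, and not merely a worst case.

\begin{theorem}\label{typical}
Let $\Theta\subset(0,\infty)\times\R$ be a compact rectangle of positive area, and
let $v_2=T^{5/4}$ and $v_3=T^{3/2}$.
\begin{enumerate}
\item[(i)] Under \textnormal{[A]}, for all estimators $\widetilde\alpha$ and all
positive $h=o(1/v_q)$,
\[
\int_\Theta P_\theta^q(|\widetilde\alpha-\alpha|\le h)\,d\theta\to0.
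\]
\item[(ii)] Let $\theta$ be drawn uniformly from $\Theta$. Assume
\textnormal{[A$'$]} and, given $\theta$, assume \textnormal{[B]}, with $X$ a
standard Brownian motion if $q=3$. Then $v_q(\wh\alpha_q-\alpha)=O_\PP(1)$.
\end{enumerate}
\end{theorem}

Under [A] we have $T^{3/2}=o(n^{3/4})$, so the rate $n$ fails by a power.

For irrational $\alpha$, let $\mu\in[2,\infty]$ be the supremum of those $m$ for
which $|\alpha-P/Q|<Q^{-m}$ has infinitely many solutions in integers $P$ and
$Q\ge1$. For rational $\alpha$ we set $\mu=\infty$. Recall that $\mu=2$ for almost
every $\alpha$. An irrational number is \emph{badly approximable} if its continued
fraction has bounded partial quotients, as $\sqrt2$ does. Define
\[
\kappa_q=1+\frac{q-1}{4(\mu-1)}.
\]

\begin{theorem}\label{arith}
Fix $\alpha>0$. For almost every $c$ the following hold.
\begin{enumerate}
\item[(i)] Under \textnormal{[A$'$]} and \textnormal{[B]}, with $X$ a standard
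Brownian motion if $q=3$, we have $T^\kappa(\wh\alpha_q-\alpha)\to^\PP0$ for every
$\kappa<\kappa_q$.
\item[(ii)] There is a sequence of horizons $T\to\infty$ along which, for any
sampling satisfying \textnormal{[A]} and any $\kappa>\kappa_q$, some $\theta'$ with
$|\alpha'-\alpha|\asymp T^{-\kappa}$ satisfies \eqref{tv}.
\item[(iii)] If $\alpha$ is rational or badly approximable, then in (i) we have
$T^{\kappa_q}(\wh\alpha_q-\alpha)=O_\PP(1)$, and (ii) holds along all horizons with
any positive $o(T^{-\kappa_q})$ in place of $T^{-\kappa}$.
\end{enumerate}
\end{theorem}

\section{Final remarks}
With a fixed tick and fast sampling, the information about the cointegration
coefficient lies in the places where the two price grids nearly meet. In the models
studied here it is limited by the horizon, by the arithmetic of the coefficient,
and by whether volatility is stochastic. The optimal rates for sampling slower than
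[A$'$], and in the presence of price jumps, remain open.

\appendix
\section{Proofs}
\subsection{Notation}
Constants $K$ may change from line to line and do not depend on $n$, $N$ or the gap
considered. Where needed, $X$ is continued after $T$ as a Brownian motion.

Let $s=\Delta^\varpi$, with $\varpi<1/2$ so close to $1/2$ that, for some
$\varepsilon_0>0$, we have $s=O(T^{-1/2-\varepsilon_0})$ under [A] and
$s=O(T^{-1-\varepsilon_0})$ under [A$'$]. Let $\mathcal E$ be the event that, for
all $i\le n$, both $|e_i|$ and the oscillation of $X$ on $[t_{i-1},t_i]$ are below
$s/2$. By [B] and the Burkholder--Davis--Gundy (BDG) inequality, these variables
are $O(\sqrt\Delta)$ in every $L^p$. Since $n\le\Delta^{-2}$ eventually,
$\PP(\mathcal E)\to1$. Moreover, [C] gives, for every $A$,
\begin{equation}\label{sep}
\min_{|k|\le A\sqrt T}d_k/s\to\infty.
\end{equation}

We argue for a lower gap $(j,g)=(j_k,g_k)$ of length $D$ and drop its indices.
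Upper gaps are handled by reflection. Let $\tau$ be the time at which the
continuous path $X$ completes its $N$th upcrossing of $[j,j+1]$. Let $U^\circ$ be
its number of upcrossings of $[j,g]$ by time $\tau$, and $H^\circ$ the time it has
then spent in $(j,g)$. Put
\[
w=\frac{DU}N-1,\qquad\zeta=\frac{H-2D^2U}{\sqrt{ND^3}},
\]
and define $w^\circ,\zeta^\circ$ in the same way from $U^\circ,H^\circ$. Sums
without an index run over the $2(2N+1)$ gaps with $|k|\le N$.

\subsection{Estimates and preliminary lemmas}
We begin with the continuously observed path.

\begin{lemma}\label{lemideal}
We have $\E(w^\circ)^4\le KN^{-2}$, and variables $w^\circ$ attached to different
cells are orthogonal in $L^2$. If $X$ is a standard Brownian motion, then
$|\zeta^\circ-\zeta^*|\le N^{-1/2}$, where $\E(\zeta^*)^4\le K$ and variables
$\zeta^*$ attached to different cells are orthogonal.
\end{lemma}

\begin{proof}
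After each upcrossing of $[j,g]$, the martingale leaves $(j,j+1)$ at the top with
conditional probability $D$. Such an exit is exactly what completes an upcrossing
of the cell. Hence $U^\circ$ is a sum of $N$ independent geometric variables of
mean $1/D$, which gives the moment bound. The increment of $X$ from $g$ to the exit
is $1-D$ or $-D$. Therefore $N-DU^\circ=\int\phi\,dX$, where $\phi$ is the indicator
of these $U^\circ$ time intervals and
$\E\int\phi^2d\langle X\rangle=D(1-D)\E U^\circ\le N$. Up to a
$d\langle X\rangle$-null set, $\phi$ vanishes unless $X$ is in the open cell.
Orthogonality follows.

Now let $X$ be Brownian. Apply It\^o's formula to $((X-j)^+)^2$ during the
upcrossings of $[j,g]$, and to $((g-X)^+)^2$ during the remaining intervals. The
increments add up to $H_t^\circ+M_t$, where $H_t^\circ$ is the time spent in the gap
up to $t$ and $M=\int\psi\,dX$ with $|\psi|\le2D\mathbf 1_{\{j<X<g\}}$. By time
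$\tau$ there are $2U^\circ-1$ complete intervals, each contributing $D^2$. The
interval preceding the first upcrossing contributes between $0$ and $D^2$, and the
last interval contributes $0$. Thus
\[
|H^\circ-2D^2U^\circ+M_\tau|\le D^2,\qquad
0\le H_t^\circ+M_t\le3D^2U^\circ\quad(t\le\tau).
\]
By localization, $\E H^\circ\le3ND$. Since $\langle M\rangle_\tau\le4D^2H^\circ$, we
get successively $\E M_\tau^2\le KND^3$, $\E(H^\circ)^2\le KN^2D^2$ and, by BDG,
$\E M_\tau^4\le KN^2D^6$. Take $\zeta^*=-M_\tau/\sqrt{ND^3}$. Orthogonality follows
from the support of $\psi$.
\end{proof}

The next lemma removes the effects of discrete sampling and of the equilibrium
error.

\begin{lemma}\label{lemdisc}
Assume \textnormal{[A$'$], [B], [C]}, and let $N\asymp\sqrt T$ be deterministic.
Outside an event of vanishing probability, the following hold.
\begin{enumerate}
\item[(i)] If $X$ upcrosses each cell $[j_k,j_k+1]$, $|k|\le N$, at least $N+2$
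times by $T$, then $N$ is admissible.
\item[(ii)] If $N$ is admissible, then $\wh j_k=j_k$ for $|k|\le N$, and
$\sqrt N\sum|w-w^\circ|=o_\PP(1)$. If in addition $X$ is a standard Brownian motion,
then $\sum|\zeta-\zeta^\circ|=o_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\mathcal E$, with $d_k>8s$ by \eqref{sep}.

\textbf{Step 1.} Under the hypothesis of (i) or of (ii), both $Y_i<k$ and
$Y_i\ge k$ occur, and so they occur at two consecutive indices. One of these has
$Y_i\ge k$ and $X_i<g_k+s$. Since $Y_i\ge k$ always implies $X_i>g_k-s$, we obtain
$\wh j_k=j_k$.

\textbf{Step 2.} Let $y\in\{g,j+1\}$. Let $\tau_1<\tau_2<\cdots$ be the times at
which $X$ enters alternately $(-\infty,j+s]$ and $[y-s,\infty)$. Call $\tau_m$ a
\emph{miss} if $X$ fails to visit $(-\infty,j-s]$, respectively $[y+s,\infty)$,
during $[\tau_m,\tau_{m+1})$. Given the past at $\tau_m$, a miss has probability at
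most $2s/(y-j)$. Doob's upcrossing inequality gives
$\E\#\{m:\tau_m\le T\}\le K\sqrt T/(y-j)$. Hence
\begin{equation}\label{miss}
\E\#\{\text{misses }\tau_m\le T\}\le Ks\sqrt T/(y-j)^2.
\end{equation}
Upcrossings of $[j,y]$ and the corresponding observed passages can be completed
only in the intervals $[\tau_{2m},\tau_{2m+1})$, at most once in each. If neither
$\tau_{2m-1}$ nor $\tau_{2m}$ is a miss, both are completed there, at the latest at
the first observation time after $X$ reaches $y+s$.

\textbf{Step 3.} For $y=j+1$, the sum of \eqref{miss} over all cells is
$O(sT)\to0$. So we may assume that no cell has a miss, which proves (i). If $N$ is
admissible, we then have $\tau_{2N}\le\tau\le t_{i_k^-}<\tau_{2N+1}$. The
probability that, after $\tau_{2N}$, $X$ reaches $g+s$ before $j+1+s$ is at most
$2s/d_k$, and $s\sum_{|k|\le N}d_k^{-1}\to0$ by [C]. So we may also assume, for all
gaps, that $X>g+s$ on $[\tau,t_{i_k^-}]$.

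Now apply Step 2 with $y=g$. It shows that $|U-U^\circ|$ is at most the number of
misses up to $T$, whose mean is at most $Ks\sqrt T/D^2$. Also, $|H-H^\circ|$ is at
most $\Delta$ plus the time spent by $X$ within $s$ of $\{j,g\}$ before $T$. For
Brownian $X$ this has mean at most $Ks\sqrt T$. Both sums in (ii) are therefore
\[
O_\PP\Big(sT^{1/4}\sum_{|k|\le N}d_k^{-3/2}\Big)=o_\PP(1).\qedhere
\]
\end{proof}

The lower bound needs a differentiable adapted process that records without delay
on which side of an interval the price lies. We obtain it by pursuing $X$ within a
fixed distance with a singular feedback, a device studied by Lifshits and
Setterqvist (2015). What we need is a bound on the energy spent near one level.

\begin{lemma}\label{lemswitch}
Let $X$ be as in \eqref{models}, $z\in\R$ and $D>0$. There is an adapted $C^1$
process $S$ with values in $[0,1]$ such that $S_t=0$ if $X_t\le z+D/4$, $S_t=1$ if
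$X_t\ge z+3D/4$, $\dot S_t=0$ in both cases, and
\[
\E\dot S_t^2\le KD^{-3}t^{-1/2},\qquad t>0.
\]
\end{lemma}

\begin{proof}
First let $\sigma=1$ and $D=8$. Put $p(x)=1/(1-x^2)$ on $(-1,1)$ and solve
\[
dR_t=dX_t-6R_t\,p(R_t)\,dt,\qquad R_0=0.
\]
The generator $\mathcal L$ of $R$ satisfies $\mathcal Lp^4=12p^5-8p^6\le K-p^6$.
Hence $R$ never reaches $\pm1$, and $\E p(R_t)^4\le K$ for $t\le1$. Since
$3t^2p^4-t^3p^6\le4$, we also have $(\partial_t+\mathcal L)(t^3p^4)\le K$ for
$t\le1$. By localization, Fatou's lemma and the Markov property,
$\E[p(R_t)^4\mid\mathcal F_{t-1}]\le K$ for $t\ge1$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3]$ and to $1$ on
$[5,\infty)$. Set $S=\chi(X-R-z)$. As $|R|<1$ and $X-R$ has derivative $6Rp(R)$, the
pathwise claims hold and $\dot S_t^2\le Kp(R_t)^2\mathbf 1_{\{|X_t-z|\le6\}}$. This
settles $t\le1$. For $t\ge1$, the conditional Cauchy--Schwarz inequality gives
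\[
\E\dot S_t^2\le K\,\E\big[\PP(|X_t-z|\le6\mid\mathcal F_{t-1})^{1/2}\big]
\le K\,\E\exp\big(-(X_{t-1}-z)^2/8\big)\le Kt^{-1/2}.
\]
For general $D$, Brownian scaling gives the bound $KD^{-4}(t/D^2)^{-1/2}$.

In the stochastic volatility model, $X$ is a Brownian motion independent of $V$, run
at the clock $\langle X\rangle_t\ge t$. Composing the construction with this clock
gives $\E[\dot S_t^2\mid V]\le K\sigma_t^4D^{-3}t^{-1/2}$, and $\E\sigma_t^4\le K$.
\end{proof}

The last lemma evaluates $I_q$. We use the following classical facts about the
continued fraction denominators $Q_m$ of an irrational number $b$ (Khinchin, 1964).
We have $\|Q_mb\|<1/Q_{m+1}$, the convergents being irreducible, and
$\|lb\|>1/(2Q_m)$ for $0<l<Q_m$. The irrationality exponent is
$1+\limsup\log Q_{m+1}/\log Q_m$. This exponent and bad approximability are
invariant under $b\mapsto1/b$. We also use Weyl's theorem that, for any distinct
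integers $l_m$, the sequence $(l_ma)$ is equidistributed modulo one for almost every
$a$ (Kuipers and Niederreiter, 1974, Chapter 1, Theorem 4.1).

\begin{lemma}\label{lemarith}
\begin{enumerate}
\item[(i)] For fixed $\alpha$, \textnormal{[C]} holds for almost every $c$.
\item[(ii)] If $\theta$ is uniform on $\Theta$, then
$N^{-q}\sum_{|k|\le N}d_k^{-q}$ and $N^{q+3}/I_q(N,\theta)$ are bounded in
probability as $N\to\infty$.
\item[(iii)] For fixed $\alpha$ and almost every $c$,
$\liminf_{N\to\infty}\log I_q(N,\theta)/\log N=4\kappa_q$. If moreover $\alpha$ is
rational or badly approximable, then $I_q(N,\theta)\asymp N^{4\kappa_q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<\gamma<2/3$, subadditivity gives
$\int_0^1(\sum_{|k|\le N}d_k^{-3/2})^\gamma da\le KN$. Apply Markov's inequality
and the Borel--Cantelli lemma along powers of two, and let $\gamma\uparrow2/3$.

(ii) The pair $(a,b)$ modulo one has a bounded density, so we may take it uniform.
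The $g_k$ are then uniform modulo one and pairwise independent. The first claim
follows from
\[
\PP\Big(\min_{|k|\le N}d_k\le\frac\varepsilon N\Big)\le6\varepsilon,\qquad
\E\sum_{|k|\le N}d_k^{-q}\mathbf 1_{\{d_k>\varepsilon/N\}}\le K\varepsilon^{1-q}N^q.
\]
For large $N$, the number of $k\in[N/2,N]$ with $d_k\le A/N$ has mean at least $A/2$
and variance at most its mean. It thus vanishes with probability at most $2/A$, and
likewise on $[-N,-N/2]$. For any $u$, we have $|k-u|\ge N/2$ on one of these two
intervals. Hence $I_q\ge N^{q+3}/(4A^q)$ with probability at least $1-4/A$.

(iii) Assume that all $d_k>0$, which excludes countably many $c$. If $b$ is
rational, $(d_k)$ is periodic and $I_q\asymp N^4$. Let $b$ be irrational.

Let $Q_m\le N/4<Q_{m+1}$. Modulo one, any $Q_m$ consecutive $g_k$ lie within $1/Q_m$
of the respective points of a regular grid of mesh $1/Q_m$. So one of them has
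$d_k\le2/Q_m$. Each of $[N/2,N]$ and $[-N,-N/2]$ thus contains at least $N/(8Q_m)$
such indices, and
\begin{equation}\label{Ilow}
I_q(N,\theta)\ge K^{-1}N^4Q_m^{q-1}.
\end{equation}
This shows that the lower limit is at least $4\kappa_q$.

Conversely, take a subsequence along which $\log Q_{m+1}/\log Q_m\to\mu-1$. By Weyl's
theorem, for almost every $a$ it has a further subsequence with $\|Q_ma\|\ge1/4$.
With $N=Q_{m+1}/8$ and $|k|\le N$,
\[
Q_md_k\ge\|Q_mg_k\|\ge\|Q_ma\|-N\|Q_mb\|\ge1/8.
\]
Any $Q_m$ consecutive $g_k$ are $1/(2Q_m)$-separated modulo one, so the corresponding
$d_k^{-q}$ sum to at most $KQ_m^q$. At most $KN/Q_m$ such runs cover $[-N,N]$. Hence
$I_q(N,\theta)\le KN^4Q_m^{q-1}=N^{4\kappa_q+o(1)}$ along this subsequence.

If $b$ is badly approximable, then $Q_m\asymp N$ in \eqref{Ilow}, and the $g_k$ with
$|k|\le N$ are $1/(KN)$-separated modulo one. The $l$th smallest $d_k$ is then at
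least $(l-1)/(KN)$. Taking for $u$ the index of the smallest one gives
$I_q\le KN^{q+3}$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\textbf{Step 1.} We locate $\wh N$. Admissibility forces
$N\le\max_iY_i=O_\PP(\sqrt T)$. For the other direction, write
$X=B_{\langle X\rangle}$ with $B$ a Brownian motion. Let $L$ be its local time and
$t=\underline\sigma^2T$. Apply Tanaka's formula to $(B-j)^+$ during the upcrossings
of $[j,j+1]$. It shows that their number by time $t$ is within $1$ of
$L_t^j/2+M_t^j$, where $M^j$ is a martingale with
$\langle M^j\rangle_t\le\int_j^{j+1}L_t^xdx$. By BDG, $\E(M_t^j)^4\le Kt$, so that
$\max_{|j|\le\sqrt t}|M_t^j|=O_\PP(t^{3/8})$.

By scaling, $t^{-1/2}\min_{|x|\le K\varepsilon\sqrt t}L_t^x$ has the law of
$\min_{|x|\le K\varepsilon}L_1^x$, which tends to $L_1^0>0$ as $\varepsilon\to0$.
Thus, for $N=\lfloor\varepsilon\sqrt t\rfloor$, the hypothesis of
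Lemma~\ref{lemdisc}(i) holds with a probability whose lower limit tends to one as
$\varepsilon\to0$. Integers smaller than an admissible one are admissible, so
$\sqrt T/\wh N=O_\PP(1)$.

\smallskip
\textbf{Step 2.} The interval $[\varepsilon\sqrt T,\sqrt T/\varepsilon]$ contains
boundedly many powers of two. It therefore suffices to treat a deterministic
$N\asymp\sqrt T$ on the event that it is admissible. By Lemmas~\ref{lemideal}
and~\ref{lemdisc},
\begin{equation}\label{four}
\sum w^4=O_\PP(N^{-1})\qquad\text{and, if $q=3$,}\qquad\sum\zeta^4=O_\PP(N).
\end{equation}
In particular $\max|w|\to^\PP0$. The ratio $\wh D/D$ equals $(1+w)^{-1}$ if $q=2$,
and $\{1+\zeta\sqrt{D/N}/(2+2w)\}^{1/2}$ if $q=3$. For $|w|\le1/2$ we deduce
\[
\sqrt{N/D^q}\,(\wh D-D)=
\begin{cases}-\sqrt Nw+O(\sqrt Nw^2)&\text{if }q=2,\\
\zeta/4+O(|\zeta w|+\zeta^2/\sqrt N)&\text{if }q=3.\end{cases}
\]
Let $z$ be the vector with entries $\sqrt{N/D^q}\,(\wh g-g)$. By \eqref{four} and the
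two lemmas, $z=z^*+r$, where $|r|=O_\PP(1)$ in Euclidean norm and the entries of
$z^*$ are, up to deterministic signs, $\sqrt Nw^\circ$ or $\zeta^*/4$. A cell
contains at most $2(\alpha+1)$ gaps. So $\E z^*z^{*\top}$ is block diagonal with
bounded operator norm.

\smallskip
\textbf{Step 3.} Let $G$ be the deterministic matrix with rows
$\sqrt{N/D^q}\,(1,k)$. Put $\Pi=G(G^\top G)^{-1/2}$, which has orthonormal columns,
and $\Lambda=\operatorname{diag}((1+w)^q)$. Since $U=N(1+w)/D$, the normal equations
of \eqref{wls} read
\[
(G^\top G)^{1/2}(\wh a-a,\wh b-b)^\top=(\Pi^\top\Lambda\Pi)^{-1}\Pi^\top\Lambda z.
\]
Here $\Pi^\top\Lambda\Pi$ tends to the identity in probability, and
$\Pi^\top z=O_\PP(1)$ by Step 2. Since $\sum z^4=O_\PP(N)$, we also have
$|\Lambda z-z|^2\le K(\sum w^4\sum z^4)^{1/2}=O_\PP(1)$. The right-hand side is thus
$O_\PP(1)$. The squared norm of the left-hand side is
\[
N\sum D^{-q}\big(\wh a-a+k(\wh b-b)\big)^2\ge I_q(N,\theta)(\wh b-b)^2.
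\]
As $I_q\to\infty$ and $b$ stays in a compact subset of $(0,\infty)$, the bound passes
to $\wh\alpha_q=1/\wh b$.\qed

\subsection{Proof of Theorem \ref{lower}}
We deform the path so that it meets the displaced grid exactly as the original path
meets the original grid, and then show that the deformation hardly changes its law.

Fix a large $A$; in Steps 1--3, $k$ ranges over $|k|\le A\sqrt T$. Put
$\delta_k=h(k-u)$ and $\lambda_k=|\delta_k|/d_k$. By \eqref{small}, there is a
positive $\varepsilon_n\to0$ with
\begin{equation}\label{eps}
\sqrt T\sum_k\delta_k^2d_k^{-q}\le\varepsilon_n^2,\qquad
\max_k\lambda_k\le\varepsilon_nT^{-1/4}.
\end{equation}
In particular $\theta'-\theta\to0$ and $|\alpha'-\alpha|\asymp|h|$. Call the integers
and these $g_k$ \emph{marks}. Replacing each $g_k$ by $g_k'$ preserves the order of
the marks.

\smallskip
\textbf{Step 1.} We construct the deformation. Group the marks into
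\emph{clusters}. If $q=3$, each mark is a cluster. If $q=2$, an integer $j$ and a
point $g_k$ form one cluster when $|g_k-j|<\min(1,b)/4$, and every other mark is a
cluster by itself. The pairs are disjoint and consist of adjacent marks. Number the
clusters from left to right, and attach to cluster $m$ the affine map
\[
\ell_m(x)=\begin{cases}x&\text{for }\{j\},\\x+\delta_k&\text{for }\{g_k\},\\
x+\delta_k(x-j)/(g_k-j)&\text{for }\{j,g_k\}.\end{cases}
\]
It sends the marks of the cluster to their displaced versions, and its slope
$\ell_m'$ is uniformly $1+o(1)$.

Let $J_m$ be the interval between clusters $m$ and $m+1$, let $D_m\le1$ be its
length, and put
\[
\Gamma_m=\sup_{J_m}|\ell_{m+1}-\ell_m|+|\ell_{m+1}'-\ell_m'|.
\]
If $q=2$, then $D_m\ge\min(1,b)/4$, and $\Gamma_m$ is at most $K$ times the sum of
the $\lambda_k$ of the two clusters. If $q=3$, then $\Gamma_m$ is at most the sum of
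their $|\delta_k|$, and $D_m\ge d_k/K$ whenever $g_k$ is an endpoint of $J_m$. In
both cases, \eqref{eps} and \eqref{sep} give
\begin{equation}\label{gam}
\sqrt T\sum_m\Gamma_m^2D_m^{-3}\le K\varepsilon_n^2,\qquad
\max_m\Gamma_m/D_m\to0,\qquad\min_mD_m/s\to\infty.
\end{equation}
Let $S^m$ be the process of Lemma~\ref{lemswitch} for $J_m$, and define
\[
X_t'=X_t+\sum_mS_t^m(\ell_{m+1}-\ell_m)(X_t),\qquad
F_t=1+\sum_mS_t^m(\ell_{m+1}'-\ell_m').
\]
The sums have finitely many nonzero terms and telescope. If $X_t\in J_m$, then
$(X_t',F_t)$ is a convex combination of $(\ell_m(X_t),\ell_m')$ and
$(\ell_{m+1}(X_t),\ell_{m+1}')$. It equals $(\ell_m(X_t),\ell_m')$ when $X_t$ lies in
the convex hull of cluster $m$ or in the nearest quarter of $J_{m-1}$ or $J_m$. In
particular $X_0'=0$ and $F_0$ is deterministic. Finally, set
\[
e_0'=0,\qquad e_i'=\int_{t_{i-1}}^{t_i}F_t\sigma_tdW_t^Z,\qquad
Y_i'=c'+\alpha'(X_i'+e_i').
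\]

\textbf{Step 2.} We show that the rounded data agree. Work on the event
$\mathcal E\cap\{\max_i|e_i'|\le s\}$, whose probability tends to one. We claim that
$X_i'$ and $X_i'+e_i'$ have the same positions relative to the displaced marks as
$X_i$ and $X_i+e_i$ have relative to the original ones.

Suppose first that $X_i\in J_m$ is at distance at least $D_m/8$ from both endpoints.
By \eqref{gam}, $\ell_m(X_i)$ and $\ell_{m+1}(X_i)$, and hence $X_i'$, lie between
the displaced endpoints and at distance at least $D_m/9$ from them. Since
$s=o(D_m)$, the claim holds.

Otherwise $X_i$ lies in the hull of a cluster $m$ or in the nearest eighth of an
adjacent interval. Then $F=\ell_m'$ throughout $[t_{i-1},t_i]$. By the local property
of stochastic integrals,
\[
X_i'=\ell_m(X_i),\qquad X_i'+e_i'=\ell_m(X_i+e_i).
\]
As $\ell_m$ is increasing, comparisons with the marks of cluster $m$ are preserved
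exactly. Let $x\in\{X_i,X_i+e_i\}$ and let $y$ be the right endpoint of $J_m$. Then
$x\le y-D_m/2$, so $\ell_m(x)\le\ell_{m+1}(y)+\Gamma_m-D_m/3<\ell_{m+1}(y)$. The left
side is symmetric, and the claim follows.

By Doob's inequality, all $X_i+e_i$ lie between the extreme $g_k$ with probability at
least $1-K/A^2-o(1)$, where $K$ does not depend on $A$. Hence
\begin{equation}\label{agree}
\PP\big(\lfloor X_i'\rfloor=\lfloor X_i\rfloor\text{ and }
\lfloor Y_i'\rfloor=\lfloor Y_i\rfloor\text{ for all }i\le n\big)\ge1-K/A^2-o(1).
\end{equation}

\textbf{Step 3.} We bound the drifts created by the deformation. The product rule
gives
\[
dX_t'=F_t\sigma_t(dW_t+\beta_t^Xdt),\qquad
\beta_t^X=\frac1{F_t\sigma_t}\sum_m\dot S_t^m(\ell_{m+1}-\ell_m)(X_t).
\]
We have $\dot S_t^m\ne0$ only if $X_t\in J_m$, so at most one term is nonzero. Since
$\sigma\ge1$, Lemma~\ref{lemswitch} and \eqref{gam} yield
\[
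\E\int_0^T\big((\beta_t^X)^2+\dot F_t^2\big)dt
\le K\sqrt T\sum_m\Gamma_m^2D_m^{-3}\le K\varepsilon_n^2.
\]
If $q=3$, then $F=1$, and we put $\beta^V=0$ and $\nu=\infty$.

If $q=2$, let $V'=V+\log F$, so that $F\sigma=\exp(V')$, and let $\nu$ be the first
time at which $V\le T^{-1/4}$. The generator of $V$ maps $v^{-6}$ to
$6v^{-6}-3v^{-8}\le K$, and $\E V_0^{-6}<\infty$. Optional stopping therefore gives
$\PP(\nu\le T)\le K(1+T)T^{-3/2}\to0$. Before $\nu$ we have $V'\ge V/2$ by
\eqref{eps}, and
\[
dV_t'=f(V_t')dt+dW_t^V+\beta_t^Vdt,\qquad\beta^V=\dot F/F+f(V)-f(V').
\]
Moreover, before $\nu$,
\[
|f(V)-f(V')|^2\le K(1+V^{-4})(F-1)^2
\le K(1+V^{-4})\sum_k\lambda_k^2\mathbf 1_{\{|X-g_k|\le2\}}.
\]
Given $V$, $X_t$ is Gaussian with variance at least $t$, and $\E V_t^{-4}\le K$. The
last expression thus has mean at most $Kt^{-1/2}\sum_k\lambda_k^2$. By \eqref{eps},
in both models,
\begin{equation}\label{energy}
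\E\int_0^{T\wedge\nu}\big((\beta_t^X)^2+(\beta_t^V)^2\big)dt\le K\varepsilon_n^2.
\end{equation}

\textbf{Step 4.} We change the measure. Let $\nu'$ be the minimum of $T$, $\nu$ and
the first time at which $\int_0^t((\beta^X)^2+(\beta^V)^2)$ reaches $\varepsilon_n$.
By \eqref{energy}, $\PP(\nu'=T)\to1$. Novikov's condition holds for the stopped
drifts. Girsanov's theorem gives an equivalent measure $\mathbb Q$, equal to $\PP$ on
$\mathcal F_0$, under which
\[
W+\int_0^{\cdot\wedge\nu'}\beta_t^Xdt,\qquad
W^V+\int_0^{\cdot\wedge\nu'}\beta_t^Vdt,\qquad W^Z
\]
are independent Brownian motions. The relative entropy is at most $\varepsilon_n/2$,
so $d_{TV}(\PP,\mathbb Q)\to0$.

If $q=2$, then $V_0'$ is a vanishing deterministic shift of $V_0$, which has a
density. After enlarging $\mathcal F_0$, we may choose an $\mathcal F_0$-measurable
$V_0''$ with the stationary law such that $\PP(V_0''=V_0')\to1$.

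Now build the model \eqref{vol}--\eqref{models} with parameter $\theta'$ from these
three Brownian motions, starting from $V_0''$ if $q=2$. Under $\mathbb Q$ its rounded
data have law $P_{\theta'}^q$. By pathwise uniqueness, they equal
$(\lfloor X_i'\rfloor,\lfloor Y_i'\rfloor)_{i\le n}$ when $\nu'=T$ and, if $q=2$,
$V_0''=V_0'$. Together with \eqref{agree}, this gives
$\limsup d_{TV}(P_\theta^q,P_{\theta'}^q)\le K/A^2$. Letting $A\to\infty$ proves
\eqref{tv}. The remaining claims follow by taking the minimizing $u$ in $I_q$ and
applying the two-point testing bound.\qed

\subsection{Proofs of Theorem \ref{typical} and Theorem \ref{arith}}
\begin{proof}[Proof of Theorem \ref{typical}]
(i) Use the coordinates $(a,b)$, whose Jacobian is bounded above and below, and let
$\mathcal R\subset\R\times(0,\infty)$ be a compact rectangle containing the image of
$\Theta$. With $\widetilde b=1/\widetilde\alpha$, and after multiplying $h$ by a
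constant, it suffices to show that
\[
\pi_n=\int_{\mathcal R}P_{a,b}^q(|\widetilde b-b|<h/2)\,da\,db\to0.
\]
Since $v_q=T^{(q+3)/4}$, we can choose $N/\sqrt T\to\infty$ with $h^2N^{q+3}\to0$.
By Lemma~\ref{lemarith}(ii), \eqref{small} with $u=0$ holds in measure on
$\mathcal R$. By Lemma~\ref{lemarith}(i), [C] holds almost everywhere. Applying
Theorem~\ref{lower} along almost everywhere convergent subsequences gives, for each
fixed integer $l$,
\[
\int_{\mathcal R}d_{TV}(P_{a,b}^q,P_{a,b+lh}^q)\,da\,db\to0.
\]
The events $E_l=\{|\widetilde b-b-lh|<h/2\}$ are disjoint. Hence, for fixed $m$,
\[
m\pi_n=\sum_{l=1}^m\int_{\mathcal R}P_{a,b+lh}^q(E_l)\,da\,db+o(1)
=\sum_{l=1}^m\int_{\mathcal R}P_{a,b}^q(E_l)\,da\,db+o(1)\le|\mathcal R|+o(1).
\]
Let $m\to\infty$.

(ii) Theorem~\ref{upper} applies for almost every $\theta$. By Fatou's lemma and
dominated convergence, its tightness statements remain true for random $\theta$. On
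$\{\wh N\ge\varepsilon\sqrt T\}$ we have
$I_q(\wh N,\theta)\ge I_q(\varepsilon\sqrt T,\theta)$. So
Lemma~\ref{lemarith}(ii) gives $v_q^2/I_q(\wh N,\theta)=O_\PP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{arith}]
Take $c$ outside the null sets of Lemma~\ref{lemarith}(i) and (iii). Then
$I_q(N,\theta)\ge N^{4\kappa_q-o(1)}$, and Theorem~\ref{upper} gives (i). For (ii),
take $N\to\infty$ along which $I_q(N,\theta)=N^{4\kappa_q+o(1)}$. Set
$T=(N/\log N)^2$ and apply Theorem~\ref{lower} with $h=T^{-\kappa}$. In case (iii),
$I_q(N,\theta)\asymp N^{4\kappa_q}$, so Theorem~\ref{upper} gives the upper bound.
For $h=o(T^{-\kappa_q})$, Theorem~\ref{lower} applies with $N/\sqrt T\to\infty$
slowly enough.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Clinet, S. and Potiron, Y. (2021). Cointegration in high frequency data.
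\emph{Electronic Journal of Statistics}, 15:1263--1327. arXiv:1905.07081.
\item Delattre, S. and Jacod, J. (1997). A central limit theorem for normalized
functions of the increments of a diffusion process, in the presence of round-off
errors. \emph{Bernoulli}, 3:1--28.
\item Dorst, L. and Smeulders, A. W. M. (1984). Discrete representation of straight
lines. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
6:450--463.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction:
representation, estimation, and testing. \emph{Econometrica}, 55:251--276.
\item Hurvich, C. M. and Wang, Y. (2010). A pure-jump transaction-level price model
yielding cointegration. \emph{Journal of Business \& Economic Statistics},
28:539--558.
\item Jacod, J. (1996). La variation quadratique du brownien en pr\'esence d'erreurs
d'arrondi. \emph{Ast\'erisque}, 236.
\item Khinchin, A. Ya. (1964). \emph{Continued Fractions}. University of Chicago
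Press.
\item Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of
Sequences}. Wiley.
\item Li, Y. and Mykland, P. A. (2007). Are volatility estimators robust with respect
to modeling assumptions? \emph{Bernoulli}, 13:601--622.
\item Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying
Wiener process. \emph{Stochastic Processes and their Applications}, 125:401--427.
\item Propp, J. (2011). How well can you see the slope of a digital line? Lecture
slides, University of Massachusetts Lowell.
\item Robert, C. Y. and Rosenbaum, M. (2011). A new approach for the dynamics of
ultra-high-frequency data: the model with uncertainty zones. \emph{Journal of
Financial Econometrics}, 9:344--366.
\item Rosenbaum, M. (2009). Integrated volatility and round-off error.
\emph{Bernoulli}, 15:687--720.
\item Stock, J. H. (1987). Asymptotic properties of least squares estimators of
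cointegrating vectors. \emph{Econometrica}, 55:1035--1056.
\end{list}
\end{document}
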